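# Approximation thresholds for the quadratic bottleneck knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratic bottleneck knapsack problem (QBKP) is known to be NP-hard to approximate within any constant factor. We determine how this hardness depends on the inertia and the rank of the nonnegative cost matrix. Symmetric instances with at most one negative eigenvalue are solvable in polynomial time. With any fixed number of negative eigenvalues, ratio $2+\epsilon$ is attainable in polynomial time. Ratio $2-\epsilon$ is NP-hard when this number is a constant depending on $\epsilon$, and a recent preprint on Min-UnCut allows us to lower the constant to two. For matrices that need not be symmetric, QBKP is strongly NP-hard at every fixed rank $r\ge2$. We give an approximation scheme for this case whose running time is $2^{O(\epsilon^{-(r-1)/2})}$ times a polynomial, and show that the order of this exponent is optimal under the exponential time hypothesis. If the rank may grow, however slowly, no constant ratio is attainable in polynomial time unless FPT = W[1]. All the hardness results hold with unit weights.

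**Keywords** Quadratic bottleneck · Knapsack problem · Approximation threshold · Negative eigenvalues · Low rank

## 1 Introduction

Consider items $E=\{1,\dots,n\}$ with weights $w_j\ge0$, a capacity $c$ with $0<c\le\sum_jw_j$, and an $n\times n$ cost matrix $Q=(q_{ij})$. All data are rational and all costs are nonnegative. The *quadratic bottleneck knapsack problem* (QBKP) is

$$
\begin{aligned}
&\text{Minimize} && f(S)=\max\{q_{ij}: i,j\in S\}\\
&\text{Subject to} && \sum_{j\in S}w_j\ge c,\qquad S\subseteq E.
\end{aligned}
$$

We write OPT for the optimal value and $L$ for the input size. A *$\rho$-approximation algorithm* returns a feasible $S$ with $f(S)\le\rho\,\mathrm{OPT}$. For symmetric $Q$, the number of negative eigenvalues, counted with multiplicity, is denoted by $\nu(Q)$.

Zhang and Punnen (2013) introduced QBKP and illustrated it by the choice of a portfolio with small worst pairwise risk. Their Theorem 1 states that QBKP is NP-hard, even with unit weights, and has no polynomial time algorithm with constant ratio unless P = NP. The proof writes an arbitrary graph into $Q$ and does not control its rank or inertia. Risks that are driven by a few common factors, however, give matrices of small rank. It is natural to ask how much of the hardness survives in such cases.

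The cases $q_{ij}=a_ib_j$ and $q_{ij}=a_i+b_j$ are polynomially solvable (Zhang and Punnen 2013; see also Punnen and Zhang 2011). The closest hardness results known to us concern squared Euclidean distances in $\mathbb R^d$. These matrices have rank at most $d+2$ and at most $d+1$ negative eigenvalues. The hardness of maximum clique in four-dimensional unit ball graphs (Bonamy et al. 2021) therefore gives NP-hardness at rank six, with five negative eigenvalues. For squared distances, the results of Afshani and Hatami (2008) give ratio $2+\epsilon$ in every dimension and hardness of ratio $4/3-\epsilon$ at rank $O(\log n)$.

Independent set is NP-hard in three-dimensional dot product graphs (Johnson et al. 2015). This does not transfer directly to QBKP, because a Gram matrix has its largest entry on the diagonal. For quadratic objectives of sum type, approximation algorithms with a fixed number of negative eigenvalues were given by Vavasis (1992) and Del Pia (2026).

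In this paper we strengthen the theorem of Zhang and Punnen and give matching algorithms. Table 1 lists the results. Here ETH denotes the exponential time hypothesis.

**Table 1** Results of this paper. The lower bounds hold with unit weights.

| Cost matrix | Algorithm | Lower bound |
|---|---|---|
| Symmetric, $\nu(Q)\le1$ | Exact, polynomial time | |
| Symmetric, $\nu(Q)\le\nu$, fixed $\nu\ge2$ | Ratio $2+\epsilon$, polynomial time | Ratio $2-\epsilon$ is NP-hard, using OpenAI (2026) |
| Rank at most $r$, fixed $r\ge2$, not necessarily symmetric | Ratio $1+\epsilon$ in time $2^{O(\epsilon^{-(r-1)/2})}n^rL^{O(1)}$ | Strongly NP-hard; time $2^{o(\epsilon^{-(r-1)/2})}L^{O(1)}$ contradicts ETH |
| Symmetric, rank at most $g(n)$, with $g$ computable, nondecreasing and unbounded | | No polynomial time ratio $2^n$ unless FPT = W[1] |
| Symmetric, rank at most $\delta\log_2n$, fixed $\delta>0$ | | Every constant ratio is NP-hard |

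Only the lower bound in the second row uses the preprint OpenAI (2026). Without it, we prove hardness of ratio $1+1/\sqrt2-\epsilon$ for $\nu=2$, and of ratio $2-\epsilon$ for $\nu=O(\epsilon^{-1/2})$.

Section 2 contains the hardness results, and Sect. 3 the polynomially solvable case. The approximation algorithms are developed in Sect. 4 and extended to other constraints in Sect. 5. Section 6 closes with open questions.

## 2 Computational complexity

Throughout, $G=(V,A)$ is a simple graph with $N$ vertices and no isolated vertex, and $e_v$ denotes a unit coordinate vector. The following observation removes weights and allows padding.

**Observation 1** *Let the weights be positive integers and let $p\ge1$ be an integer. Replace item $i$ by $pw_i$ copies of weight one, each inheriting the row and column of $i$, and replace $c$ by $pc$. This preserves OPT, rank, symmetry and the number of negative eigenvalues. Every feasible set of copies gives a feasible set of original items with the same cost.*

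*Proof* A feasible set of copies is sent to the set of items it represents. A feasible set of items is sent to the set of all their copies. Both maps preserve feasibility and cost. The new matrix is $R^TQR$ for a matrix $R$ of full row rank, which gives the remaining claims. □

### 2.1 Few negative eigenvalues

*Min-UnCut* asks for a bipartition of $V$ that minimizes the number of edges with both ends on the same side. Solving it exactly is equivalent to Max Cut and is NP-hard (Garey et al. 1976). The main theorem of OpenAI (2026) gives the following stronger statement.

> **(U)** For every fixed $C>1$, a polynomial time $C$-approximation algorithm for Min-UnCut on simple unweighted graphs implies P = NP.

Hardness within every constant factor was earlier derived from the Unique Games Conjecture by Khot et al. (2007).

**Lemma 2** *Fix an integer $p\ge1$ and a number $\rho$ with $1\le\rho<1+\cos\frac{\pi}{2p+2}$. Suppose QBKP with unit weights, symmetric $Q$ and $\nu(Q)\le2$ has a polynomial time $\rho$-approximation algorithm. Then Min-UnCut has a polynomial time $p$-approximation algorithm.*

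*Proof* Put $K=2p+2$, $\tau=\pi/(2K)$ and $\theta_l=l\tau$. Then $\theta_{p+1}=\pi/4$, $\theta_K=\pi/2$ and $\rho<2\cos^2\tau$.

*Construction.* Orient the edges of $G$ arbitrarily. Replace each edge $uv$ by a directed path $u,x,y,v$ with two new vertices. Call $xy$ a *middle* edge, and $ux$ and $yv$ *outer* edges. On each directed edge $ab$ of the new graph place the *sites*

$$s_l=\cos\theta_l\,e_a+\sin\theta_l\,e_b,\qquad l=0,\dots,K.$$

Equal vectors are the same site. Each edge $uv$ of $G$ thus becomes a *chain* of $3K+1$ sites from $e_u$ to $e_v$. The weight of a site is the number of chains containing it, so the total weight of the sites is $W=(3K+1)|A|$.

Every site $s$ carries two items $(s,\phi)$, where $\phi$ is an angle modulo $\pi$. Both have the weight of $s$. On outer edges we take $\phi\in\{0,\pi/2\}$. At site $s_l$ of a middle edge we take $\phi\in\{\theta_l,\theta_l+\pi/2\}$. The two rules agree at $e_x$ and $e_y$. The costs are

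$$q\big((s,\phi),(s',\phi')\big)=(s\cdot s')^2+\sin^2(\phi-\phi'). \tag{1}$$

For $b\in\{0,\dots,|A|\}$ set $c=W-pb>0$. We first analyze these real costs and round them at the end.

*Claim 1: if some bipartition leaves at most $b$ edges uncut, then $\mathrm{OPT}\le1$.*

Write the bipartition as $\chi:V\to\{0,\pi/2\}$. The *star* of $v\in V$ consists of all sites on the outer edges at $v$, ends included. At each of these sites choose the angle $\chi(v)$. At the interior site $s_l$, $0<l<K$, of the middle edge of $uv$, choose

$$\phi=\chi(v)+\theta_l+\pi/2,$$

except that the sites $s_1,\dots,s_p$ are left empty if $uv$ is uncut. The chosen items have weight at least $c$. By (1), it suffices to show that $s\cdot s'\le|\cos(\phi-\phi')|$ for any two chosen items with $s\cdot s'>0$. There are four cases.

1. Both sites lie in one star. Then $\phi=\phi'$.
2. They are interior sites $s_l,s_{l'}$ of one middle edge. Then both sides equal $\cos(\theta_l-\theta_{l'})$.
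3. One is the interior site $s_l$ of the middle edge of $uv$, and the other is in the star of $v$. Then $s\cdot s'\le\sin\theta_l=|\cos(\phi-\phi')|$.
4. One is this site $s_l$, and the other is in the star of $u$. Then $s\cdot s'\le\cos\theta_l$. If $uv$ is cut, $|\cos(\phi-\phi')|=\cos\theta_l$. If $uv$ is uncut, then $\theta_l\ge\pi/4$ and $|\cos(\phi-\phi')|=\sin\theta_l\ge\cos\theta_l$.

*Claim 2: a feasible $S$ with $f(S)<2\cos^2\tau$ yields a bipartition with at most $pb$ uncut edges.*

The two items at one site have mutual cost 2, so $S$ has at most one item per site. The empty sites therefore have total weight at most $pb$, and at most $pb$ chains contain an empty site.

Consider a chain with no empty site. If two consecutive sites of an outer edge had different angles, their cost would be $\cos^2\tau+1$. If $\phi-\theta_l$ differed at two consecutive sites of the middle edge, their cost would be $2\cos^2\tau$. Both are excluded. Hence the angle is constant on the outer edges and turns by $\pi/2$ along the middle edge, so the angles at $e_u$ and $e_v$ differ. Partition $V$ according to these angles, placing vertices with empty sites arbitrarily. This proves Claim 2.

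*Inertia and rounding.* With $\omega=(\cos\phi,\sin\phi)$, the cost (1) equals $(s\cdot s')^2+\det(\omega,\omega')^2$. For arbitrary vectors $s,s',\omega,\omega'$, this expression is nonnegative and equals

$$(s\cdot s')^2+\tfrac12|\omega|^2|\omega'|^2-\tfrac12(\omega_1^2-\omega_2^2)(\omega_1'^2-\omega_2'^2)-2\omega_1\omega_2\omega_1'\omega_2'.$$

The first two terms define positive semidefinite matrices, and each of the last two has rank at most one. Thus $\nu(Q)\le2$, and this remains true when the vectors are perturbed.

Choose $\eta>0$ with $\rho(1+\eta)<2\cos^2\tau-\eta$. Each vector has at most two nonzero coordinates, taken from a finite set depending only on $p$. Replace them by fixed rationals so that no cost changes by more than $\eta$, and apply Observation 1 to obtain unit weights.

Run the assumed algorithm for every $b$ and keep the best bipartition obtained. When $b$ is the Min-UnCut optimum, Claim 1 and the choice of $\eta$ show that the returned set has cost below $2\cos^2\tau$ in (1). Claim 2 then gives at most $pb$ uncut edges. □

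**Theorem 3** *Let $0<\epsilon<1/2$ and assume $P\ne NP$. For QBKP with unit weights and symmetric $Q$, no polynomial time algorithm attains*

(a) *ratio $1+1/\sqrt2-\epsilon$ on instances with $\nu(Q)\le2$;*

(b) *ratio $2-\epsilon$ on instances with $\nu(Q)\le2$, given (U);*

(c) *ratio $2-\epsilon$ on instances with $\nu(Q)\le\nu_0$, for a suitable constant $\nu_0=O(\epsilon^{-1/2})$.*

*Proof* For (a), take $p=1$ in Lemma 2. For (b), take $p\ge2$ with $1+\cos\frac\pi{2p+2}>2-\epsilon$ and apply (U).

For (c), we reduce from independent set in graphs $G$ of maximum degree three, which is NP-hard (Garey et al. 1976). Choose an odd $K\ge3$, with $K=O(\epsilon^{-1/2})$, such that $1+\cos\frac\pi{2K}>2-\epsilon$. Obtain $G_K$ by replacing every edge of $G$ by a path with $K$ edges. This raises the independence number by exactly $|A|(K-1)/2$ (Poljak 1974). Obtain $H$ in the same way from the complete graph on ten vertices.

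Greedily color $G$ with ten colors so that distinct vertices at distance at most two have different colors. The coloring extends along the paths to a homomorphism $h:G_K\to H$. The items are the vertices of $G_K$. If $i$ is vertex number $l\in\{0,\dots,K\}$ on the path from $u$ to $v$, put $s_i=\cos\frac{l\pi}{2K}\,e_u+\sin\frac{l\pi}{2K}\,e_v$. With $A_H$ the adjacency matrix of $H$, define

$$q_{ij}=A_H(h(i),h(j))+s_i\cdot s_j.$$

The first term has rank at most $45K$ and the second is positive semidefinite, so $\nu(Q)\le45K$.

Adjacent items have cost $1+\cos\frac\pi{2K}$. Now let $i,j$ be equal or nonadjacent. If $s_i\cdot s_j=0$, then $q_{ij}\le1$. Otherwise, for some $u\in V$, both items lie in the set formed by $u$ and the interior vertices of the paths at $u$. The neighbors of $u$ have distinct colors, so $h$ maps this set isomorphically onto an induced subgraph of $H$. The first term of $q_{ij}$ then vanishes, and again $q_{ij}\le1$.

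Hence $\mathrm{OPT}\le1$ if $G_K$ has an independent set of size $c$, and $\mathrm{OPT}\ge1+\cos\frac\pi{2K}$ otherwise. Rounding the nonzero coordinates to sufficiently close positive rationals preserves the bound on $\nu(Q)$ and a gap larger than $2-\epsilon$. □

### 2.2 Fixed rank

The next reduction uses arcs as items and lets two arcs conflict when the tail of one is the head of the other. Such conflicts define point-point digraphs, in which Francis et al. (2021) proved independent set to be APX-hard. Our task is to realize them with small rank and a large gap.

**Lemma 4** *Let $M$ be a nonnegative $V\times V$ matrix with off-diagonal entries at most $\alpha$ and diagonal entries at least $\beta>\alpha$. Let $c\le|A|$ be a positive integer. Take as items of weight one the ordered pairs $(u,v)$ with $uv\in A$, and set $q_{(u,v),(u',v')}=M_{uv'}$. Then $\operatorname{rank}Q\le\operatorname{rank}M$. If $G$ has a cut with at least $c$ edges, then $\mathrm{OPT}\le\alpha$. Otherwise $\mathrm{OPT}\ge\beta$.*

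*Proof* The matrix $Q$ is obtained by repeating rows and columns of $M$, which gives the rank bound. The edges of a cut, directed from one side to the other, form a set of cost at most $\alpha$. Conversely, if $f(S)<\beta$, then no vertex is both a tail and a head in $S$. The set of tails then defines a cut with at least $|S|$ edges. □

Under ETH, Max Cut cannot be solved in time $2^{o(N)}$. This is a standard consequence of the sparsification lemma (Impagliazzo et al. 2001) and the linear-size reductions from 3SAT.

**Theorem 5** *Fix $r\ge2$. QBKP with unit weights and $\operatorname{rank}Q\le r$ is strongly NP-hard. Under ETH, it has no scheme that attains ratio $1+\epsilon$ in time $2^{o(\epsilon^{-(r-1)/2})}L^{O(1)}$.*

*Proof* Let $d=r-1$, $m=\lceil N^{1/d}\rceil$ and $B=dm^2$. Identify the vertices of $G$ with distinct points of $\{1,\dots,m\}^d$. Put $D_v=B+|v|^2\le2B$ and

$$M_{uv}=\left\lceil\frac{8B^2}{D_v}\right\rceil\big(D_v-|u-v|^2\big)=\left\lceil\frac{8B^2}{D_v}\right\rceil\big(B-|u|^2+2u\cdot v\big).$$

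The second expression shows that $M$ has rank at most $d+1=r$ and that its entries are positive integers bounded by a polynomial in $N$. The first gives $M_{vv}\ge8B^2$ and, for $u\ne v$,

$$M_{uv}\le\left(\frac{8B^2}{D_v}+1\right)(D_v-1)\le8B^2-4B+2B=8B^2-2B.$$

Strong NP-hardness follows from Lemma 4.

For $\epsilon=1/(4B)$ we have $(1+\epsilon)(8B^2-2B)<8B^2$, so a $(1+\epsilon)$-approximation decides the Max Cut instance. Since $\epsilon^{-(r-1)/2}=(4d)^{d/2}m^d=O(N)$, the scheme in the statement would do so in time $2^{o(N)}$. □

A nonnegative matrix of rank one has the form $q_{ij}=a_ib_j$ with $a,b\ge0$, and that case is polynomially solvable. Thus two is the smallest NP-hard rank unless P = NP.

### 2.3 Slowly growing rank

We now show that the inapproximability proved by Zhang and Punnen persists at very small rank. We use two facts about finding a clique of size $k$. The problem is W[1]-hard (Downey and Fellows 1995). Under ETH it cannot be solved in time $h(k)N^{o(k)}$ for any computable $h$ (Chen et al. 2006).

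**Theorem 6** *Consider QBKP with unit weights and symmetric $Q$.*

(a) *Fix $\rho\ge1$ and $\delta>0$. Unless P = NP, there is no polynomial time $\rho$-approximation algorithm for $\operatorname{rank}Q\le\delta\log_2n$.*

(b) *Let $g$ be computable, nondecreasing and unbounded. Unless FPT = W[1], there is no polynomial time $2^n$-approximation algorithm for $\operatorname{rank}Q\le g(n)$.*

(c) *Under ETH, no $2^n$-approximation algorithm runs in time $h(r)L^{o(r)}$ on matrices of rank at most $r$, for any computable $h$.*

*Proof* (a) We use the Gilbert–Varshamov greedy construction. Fix an integer $a>2\rho$, and put $b=\lceil\log_2N\rceil$, $\ell=ab$ and $\sigma=2^{a+1}$. There are $\sigma^\ell=N^{O(1)}$ words of length $\ell$ over an alphabet of size $\sigma$. At most $2^\ell\sigma^{\ell-b}=2^{-b}\sigma^\ell$ of them agree with a given word in $b$ or more positions. So we can greedily choose, in polynomial time, one word for each vertex such that any two agree in fewer than $b$ positions.

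Let $M_{uv}$ be the number of positions in which the words of $u$ and $v$ agree. This is a Gram matrix of rank at most $\sigma\ell$, with diagonal $ab$. Construct $Q$ by Lemma 4 and use the costs $Q+Q^T$, of rank at most $2\sigma\ell=O(\log N)$. The optimum is at most $2b$ if the required cut exists, and at least $ab>2\rho b$ otherwise. By Observation 1 we may pad to $n\ge2^{2\sigma\ell/\delta}$ items, keeping the size polynomial in $N$.

(b), (c) We use the usual encoding of a $k$-clique by its edges. Let $V=\{1,\dots,N\}$ and $k\ge2$. An item is a map $x$ from a two-element subset of $\{1,\dots,k\}$ onto the two ends of an edge of $G$. Set $c=\binom k2$ and

$$q_{xx'}=\sum_{a\in\operatorname{dom}x\,\cap\,\operatorname{dom}x'}\big(x(a)-x'(a)\big)^2.$$

Expanding the square shows that each $a$ contributes rank at most three, so the rank is at most $3k$.

A set of cost zero consists of mutually consistent maps, and hence has at most one item for each domain. If it has $c$ items, they combine into a map from $\{1,\dots,k\}$ to $V$ with pairwise adjacent images. Conversely, a $k$-clique gives such a set. Thus $\mathrm{OPT}=0$ if $G$ has a $k$-clique, and $\mathrm{OPT}\ge1$ otherwise.

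For (b), first pad until $g(n)\ge3k+1$. This increases the size by a computable factor depending only on $k$. In both parts, then replace each cost $q$ by $1+2^nq$. The rank is at most $3k+1$, and the optimum is 1 or larger than $2^n$ according to whether the clique exists. The two facts quoted above give (b) and (c). □

## 3 A polynomially solvable case

For symmetric $Q$ and $\beta\ge0$, let $G_\beta$ be the graph on $\{i:q_{ii}\le\beta\}$ in which $i$ and $j$ are adjacent when $q_{ij}>\beta$. Its nonempty independent sets are exactly the sets of cost at most $\beta$. The quadratic threshold algorithm of Zhang and Punnen (2013) solves QBKP by computing maximum weight independent sets in $O(\log n)$ of these graphs.

The proof below is a spherical version of a known fact: the pairs on which a real function violates the Lipschitz condition form a transitive relation (see Jha and Raskhodnikova 2013).

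**Theorem 7** *If $Q$ is symmetric and $\nu(Q)\le1$, then every $G_\beta$ is a comparability graph. Consequently, QBKP is solvable in polynomial time on such matrices, whatever their rank.*

*Proof* Increasing $\beta$ slightly does not change $G_\beta$, so assume $\beta>0$. Write $Q=P-zz^T$ with $P$ positive semidefinite. Define $R_i>0$ and $\theta_i\in(-\pi/2,\pi/2)$ by $(\sqrt\beta,z_i)=R_i(\cos\theta_i,\sin\theta_i)$. Then

$$\beta+z_iz_j=R_iR_j\cos(\theta_i-\theta_j).$$

On the vertices of $G_\beta$, the matrix $(P_{ij}/(R_iR_j))$ is positive semidefinite with diagonal at most one. Raising its diagonal to one gives the Gram matrix of a family of unit vectors. Let $\phi_{ij}\in[0,\pi]$ be the angles between them. For $i\ne j$,

$$q_{ij}>\beta\iff\cos\phi_{ij}>\cos(\theta_i-\theta_j)\iff\phi_{ij}<|\theta_i-\theta_j|.$$

Write $i\prec j$ when $\theta_j-\theta_i>\phi_{ij}$. If $i\prec j\prec k$, then $\theta_k-\theta_i>\phi_{ij}+\phi_{jk}\ge\phi_{ik}$. Hence $\prec$ is a strict partial order whose comparability graph is $G_\beta$.

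A maximum weight independent set in a comparability graph can be computed in polynomial time from the graph alone (Golumbic 1980). In particular, the real numbers used above need not be computed. □

A nonnegative symmetric matrix of rank at most two has nonnegative trace, and hence $\nu(Q)\le1$. So the case $r=2$ of Theorem 5 requires nonsymmetric matrices unless P = NP. Replacing $q_{ij}$ by $\max\{q_{ij},q_{ji}\}$ preserves $f$, but it need not preserve the rank.

## 4 Approximation algorithms

Call a list of subsets of $E$ a *$\rho$-cover* if every nonempty $S\subseteq E$ is contained in a listed set $F$ with $f(F)\le\rho f(S)$. Supersets of feasible sets are feasible. The cheapest feasible member of a $\rho$-cover is therefore a $\rho$-approximate solution. Both of our algorithms construct covers. In this section $\epsilon\in(0,1]$ is rational.

Suppose each item $i$ has a rational vector $z_i$ in a space of dimension at most $d$. Call $T\subseteq E$ a *frame* if the vectors $z_s$, $s\in T$, are linearly independent. For a frame $T$, let $U(T)$ be the set of items $i$ such that

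$$z_i=\sum_{s\in T}\lambda_{is}z_s\qquad\text{with all }|\lambda_{is}|\le1.$$

After padding with zeros, the coefficients form a vector $\lambda_i\in[-1,1]^d$. There are at most $(n+1)^d$ frames. The next lemma is the classical maximum volume argument, as used for barycentric spanners (Awerbuch and Kleinberg 2008).

**Lemma 8** *Every $S\subseteq E$ contains a frame $T$ with $S\subseteq U(T)$.*

*Proof* If all $z_i$, $i\in S$, vanish, take $T=\emptyset$. Otherwise choose from them a basis of their span with largest absolute determinant. By Cramer's rule, each coefficient $\lambda_{is}$ with $i\in S$ has absolute value at most one. □

### 4.1 A fixed number of negative eigenvalues

Let $Q$ be symmetric with $\nu(Q)\le\nu$, where $\nu\ge1$, and write $\langle x,y\rangle=x^TQy$. Symmetric Gaussian elimination gives, in polynomial time, a rational factorization $Q=R^TDR$ with $R$ invertible and $D$ diagonal. Let $z(x)$ consist of the coordinates of $Rx$ at which $D$ is negative. There are at most $\nu$ of them, and

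$$z(x)=0\quad\text{implies}\quad\langle x,x\rangle\ge0. \tag{2}$$

We use frames for the vectors $z_i=z(e_i)$.

Put $k=\lceil8/\epsilon\rceil$ and $\delta=\epsilon/(20\nu)$. Partition $[-1,1]^\nu$ into $H=\lceil2/\delta\rceil^\nu$ boxes of side at most $\delta$. Given a frame $T$ and $t\ge0$, let

$$U=\{i\in U(T):q_{ii}\le t\text{ and }q_{is}\le t\text{ for all }s\in T\}.$$

Partition $U$ into *cells* according to the box containing $\lambda_i$. The form $\langle\cdot,\cdot\rangle$ is almost positive semidefinite on vectors that sum to zero on each cell.

**Lemma 9** *Assume $T\subseteq U$. Let $x$ be supported on $U$ with $\|x\|_1\le4$, and let its coordinates sum to zero on every cell. Then $\langle x,x\rangle\ge-\epsilon t$.*

*Proof* Define $y$, supported on $T$, by $y_s=\sum_ix_i\lambda_{is}$. Then $z(y)=z(x)$. The cell sums vanish, so subtracting from each $\lambda_i$ the center of its box does not change $y$. Hence $|y_s|\le4\cdot\delta/2$ and $\|y\|_1\le2\nu\delta=\epsilon/10$. All entries of $Q$ on $U\times T$ lie in $[0,t]$. Applying (2) to $x-y$ gives

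$$\langle x,x\rangle\ge2\langle x,y\rangle-\langle y,y\rangle\ge-\frac{8\epsilon}{10}t-\frac{\epsilon^2}{100}t\ge-\epsilon t.\qquad\square$$

For each pair of cells, the algorithm guesses a separating direction described by a bounded number of items. This idea is adapted from coresets for polytope distance (Gärtner and Jaggi 2009).

**Algorithm 1: The cell separation algorithm**

Enumerate all choices of the following data.

1. An entry $t$ of $Q$ and a frame $T$. These determine $U$ and its cells.
2. A collection of cells, called *active*.
3. For each ordered pair $(C,C')$ of active cells, including $C=C'$: items $i^*\in C$ and $j^*\in C'$, and an average $g$ of $k$ vectors $e_i-e_j$ with $i\in C$, $j\in C'$. Repetitions are allowed.

For each choice, start with the union of the active cells. For every pair $(C,C')$, delete each $i\in C$ with $\langle g,e_i\rangle<\langle g,e_{i^*}\rangle$ and each $j\in C'$ with $\langle g,e_j\rangle>\langle g,e_{j^*}\rangle$. List the remaining set $F$.

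**Theorem 10** *For fixed $\nu$ and $\epsilon$, Algorithm 1 produces a $(2+\epsilon)$-cover in polynomial time. Hence QBKP with symmetric $Q$ and $\nu(Q)\le\nu$ has a polynomial time $(2+\epsilon)$-approximation algorithm.*

*Proof* There are at most $n^2(n+1)^\nu2^Hn^{(2k+2)H^2}$ choices, and each is processed in polynomial time.

Fix a nonempty $S$. Take $t=f(S)$ and the frame of Lemma 8, so that $T\subseteq S\subseteq U$. Declare active the cells that meet $S$. For a pair $(C,C')$ of active cells, put

$$\mathcal D=\{e_i-e_j:i\in S\cap C,\ j\in S\cap C'\}.$$

Among all averages $g=\frac1k(d_1+\dots+d_k)$ of members of $\mathcal D$, choose one minimizing $\langle g,g\rangle$. It has the form $\mu-\mu'$ for probability vectors $\mu,\mu'$ on $S$. Since the costs on $S$ lie in $[0,t]$,

$$\langle g,g\rangle\ge-2\langle\mu,\mu'\rangle\ge-2t. \tag{3}$$

Let $d\in\mathcal D$. The vector $d-d_l$ is a difference of two nonnegative vectors on $S$, each with coordinate sum two. Thus $\langle d-d_l,d-d_l\rangle\le8t$. Replacing $d_l$ by $d$ cannot decrease $\langle g,g\rangle$, so

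$$0\le\frac2k\langle g,d-d_l\rangle+\frac{8t}{k^2}.$$

Averaging over $l$ gives

$$\langle g,d-g\rangle\ge-4t/k. \tag{4}$$

Choose $i^*$ to minimize $\langle g,e_i\rangle$ over $S\cap C$, and $j^*$ to maximize $\langle g,e_j\rangle$ over $S\cap C'$. With these choices for all pairs, no item of $S$ is deleted, so $S\subseteq F$.

Now take any $i,j\in F$. Let $C,C'$ be their cells, use the data chosen for $(C,C')$, and put $d=e_i-e_j$. Both items survived, so $\langle g,d\rangle\ge\langle g,e_{i^*}-e_{j^*}\rangle$. Therefore (4) also holds for this $d$. Moreover, $d-g$ satisfies the hypotheses of Lemma 9. Together with (3), this yields

$$
\begin{aligned}
\langle d,d\rangle&=\langle g,g\rangle+2\langle g,d-g\rangle+\langle d-g,d-g\rangle\\
&\ge-2t-\frac{8t}k-\epsilon t\ \ge\ -(2+2\epsilon)t.
\end{aligned}
$$

Finally, $2q_{ij}=q_{ii}+q_{jj}-\langle d,d\rangle\le(4+2\epsilon)t$. Hence $f(F)\le(2+\epsilon)f(S)$. The argument includes the case $t=0$. □

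### 4.2 Fixed rank

Now let $Q$ have rank at most $r$, where $r\ge2$ is fixed. Symmetry is not assumed. We take $z_i$ to be row $i$ of $Q$.

The plan is to guess the convex hull of the vectors $\lambda_i$ of a solution. We describe a convex set by its distances from exterior points, following the construction of Dudley (1974). The number of descriptions agrees with the entropy bound of Bronshtein (1976). We include a proof because we also need to list them.

Put $m=\lceil r/\sqrt\epsilon\,\rceil$. Let $\Gamma$ be the set of points on the boundary of $[-3,3]^r$ whose coordinates are multiples of $1/m$. The *code* of a nonempty compact convex set $K\subseteq[-1,1]^r$ is the function

$$\kappa(y)=\lfloor m^2\operatorname{dist}(y,K)\rfloor,\qquad y\in\Gamma.$$

A point $a$ *passes* $\kappa$ if $m^2|a-y|\ge\kappa(y)$ for all $y\in\Gamma$. Every point of $K$ passes the code of $K$.

**Lemma 11** *A list of functions containing all codes can be generated in time $2^{O(m^{r-1})}$. If $a\in[-1,1]^r$ passes the code of $K$, then $\operatorname{dist}(a,K)\le r/m^2$.*

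*Proof* Cover $\Gamma$ by $2r(6m+1)^{r-2}$ axis-parallel segments, each containing consecutive grid points $y_0,\dots,y_{6m}$. The function $\operatorname{dist}(\cdot,K)$ is convex and 1-Lipschitz. Hence, on each segment, the numbers

$$\Delta_l=m^2\big(\operatorname{dist}(y_l,K)-\operatorname{dist}(y_{l-1},K)\big)$$

are nondecreasing and lie in $[-m,m]$. There are at most $\binom{8m}{2m}\le2^{8m}$ possible sequences $(\lfloor\Delta_l\rfloor)$. Also $0\le\kappa(y_0)\le4rm^2$, and $\kappa(y_l)-\kappa(y_{l-1})$ equals $\lfloor\Delta_l\rfloor$ or $\lfloor\Delta_l\rfloor+1$. This gives an explicit list of at most $(4rm^2+1)2^{14m}$ possibilities per segment. Taking all consistent combinations proves the first claim.

Let $a\in[-1,1]^r\setminus K$ pass the code. Let $p$ be its nearest point in $K$, and put $u=(a-p)/|a-p|$. The ray from $a$ in direction $u$ meets the boundary of $[-3,3]^r$ at distance at least 2 from $a$. Some $y\in\Gamma$ lies within $h=\sqrt r/(2m)\le1$ of the meeting point.

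Put $\sigma=u\cdot(y-a)\ge1$. The component of $y-a$ orthogonal to $u$ has length at most $h$, so $|y-a|\le\sigma+h^2/2$. Since $K$ lies in the halfspace $u\cdot(x-p)\le0$, we also have $\operatorname{dist}(y,K)\ge\sigma+|a-p|$. As $a$ passes the code,

$$\sigma+\frac{h^2}2\ge|y-a|\ge\operatorname{dist}(y,K)-\frac1{m^2}\ge\sigma+|a-p|-\frac1{m^2}.$$

Thus $|a-p|\le(1+r/8)/m^2\le r/m^2$. □

**Algorithm 2: The convex code algorithm**

For each frame $T$ and each function $\kappa$ in the list of Lemma 11, compute

$$Y=\{i\in U(T):\lambda_i\text{ passes }\kappa\}.$$

Then, for each entry $t$ of $Q$, list the set

$$F=\{j\in Y:q_{ij}\le(1+\epsilon)t\text{ for all }i\in Y\}.$$

**Theorem 12** *Fix $r\ge2$. If $\operatorname{rank}Q\le r$, then Algorithm 2 produces a $(1+\epsilon)$-cover, and hence a $(1+\epsilon)$-approximate solution of QBKP, in time $2^{O(\epsilon^{-(r-1)/2})}n^rL^{O(1)}$. The constant in the first exponent depends on $r$.*

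*Proof* After squaring, the passing tests are comparisons of rationals. The time bound then follows from Lemma 11 and the number of frames.

Fix a nonempty $S$. Take $t=f(S)$, the frame $T\subseteq S$ of Lemma 8, and the code $\kappa$ of $K=\operatorname{conv}\{\lambda_i:i\in S\}$. Then $S\subseteq Y$. All costs on $F$ are at most $(1+\epsilon)t$ by definition, so it remains to show that $S\subseteq F$.

Let $j\in S$, and let $b_j\in[0,t]^r$ be the vector $(q_{sj})_{s\in T}$ padded with zeros. For every $i\in U(T)$ we have $q_{ij}=\lambda_i\cdot b_j$. In particular, $p\cdot b_j\le t$ for all $p\in K$. For $i\in Y$, Lemma 11 now gives

$$q_{ij}\le t+|b_j|\operatorname{dist}(\lambda_i,K)\le t+\sqrt r\,t\,\frac r{m^2}\le(1+\epsilon)t.$$

Hence $j\in F$. □

Under ETH, both exponents in Theorem 12 have the best possible order. Theorem 5 shows this for the dependence on $\epsilon$, and Theorem 6(c) for the exponent of $n$.

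## 5 Variations of QBKP

The covers of Sect. 4 do not depend on the weights or the capacity. They therefore apply to the general quadratic bottleneck problem of Punnen and Zhang (2011), which minimizes $f(S)$ over a nonempty family $\mathcal S$ of nonempty subsets of $E$.

**Corollary 13** *Suppose that, given $F\subseteq E$, one can in polynomial time find a member of $\mathcal S$ contained in $F$ or report that none exists. Let $Q$ be nonnegative and fix $\epsilon>0$. Then the minimum of $f$ over $\mathcal S$ can be approximated in polynomial time within $2+\epsilon$ if $Q$ is symmetric and $\nu(Q)$ is bounded by a constant, and within $1+\epsilon$ if $\operatorname{rank}Q$ is bounded by a constant.*

*Proof* Apply the given routine to every member of the corresponding $\rho$-cover, and return the best solution found. Some member $F$ contains an optimal solution and satisfies $f(F)\le\rho\,\mathrm{OPT}$. The routine succeeds on this $F$, and its output costs at most $f(F)$. □

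This includes the quadratic bottleneck versions of the spanning tree, $s$–$t$ path and perfect matching problems. It also includes QBKP with any number of covering constraints with nonnegative coefficients.

## 6 Conclusions

For symmetric nonnegative costs, QBKP is polynomially solvable with at most one negative eigenvalue. For each fixed bound $\nu\ge2$, the infimum of the ratios attainable in polynomial time is 2, given (U) and P ≠ NP. For general nonnegative costs, NP-hardness begins at rank two, and every fixed rank $r\ge2$ admits an approximation scheme whose exponents have optimal order under ETH. A computable, nondecreasing, unbounded rank bound already excludes every constant ratio unless FPT = W[1].

We have not decided whether ratio exactly 2 is attainable for fixed $\nu$. The lower bound of Theorem 5 uses nonsymmetric matrices, so the best dependence on $\epsilon$ for symmetric matrices of fixed rank is also left open.
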